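# Stackelberg Shortest Path Tree Game in Planar and Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Stackelberg shortest path tree game on a directed graph with $n$ vertices that excludes a fixed minor. Suppose that $k$ edges are priceable and that the others have positive integer costs of at most $n^w$, where $1\le w\le k$. We show that optimal nonnegative prices can be computed in $k^{O(k)}n^{O(\sqrt{kw})}$ time. Assuming the Exponential Time Hypothesis, this exponent is optimal up to a constant factor for all large $k$ and every such $w$, even for planar graphs with unit demands. Under that hypothesis, the exponent in planar networks therefore grows from $\Theta(\sqrt k)$ to $\Theta(k)$ as the square root of the bit length of the costs.

## 1 Introduction

In a Stackelberg network pricing game, a leader puts tolls on some edges of a network, and a follower responds with a cheapest subnetwork of a prescribed kind. The model goes back to Labbé et al. [9]. Bilò et al. [2] introduced the version where the follower connects a root to all vertices by shortest paths and pays a toll once for each path that uses it. They reduced the game with $k$ tolls to the evaluation of $O(n^k)$ candidate solutions, and Cabello [4] showed how to evaluate each of them in polylogarithmic time.

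Road networks are close to planar. We ask how much planarity reduces the exponent $k$. The answer depends on a quantity that plays no role in those algorithms: the number of digits of the fixed costs.

**The shortest path tree game.** An instance of StackSPT has the following parts:

- a directed graph $G=(V,E)$ with $n$ vertices, $m$ edges, no parallel edges, and a root $r$;
- a set $E_P\subseteq E$ of $k$ *priceable* edges;
- a cost $c(e)>0$ for each of the remaining, *fixed-cost*, edges;
- a demand $\phi(v)\ge 0$ for each vertex.

Every vertex is reachable from $r$. Every vertex of positive demand is reachable in $G-E_P$, as otherwise the revenue is unbounded.

A price function $p:E_P\to\mathbb R_{\ge0}$ gives lengths to the priceable edges. A vertex $v$ *pays* the largest total price found on a shortest path from $r$ to $v$. The revenue $\rho(p)$ is the sum of these payments, weighted by $\phi$, and the task is to maximize it. One shortest path tree attains all the payments at once: use the edge weights (length, $-$price), ordered lexicographically. Hence $\rho$ is the revenue function of [4].

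Unlike [4], we allow zero prices, so that the maximum is attained. The supremum does not change, because the revenue of the positive prices $(1-\varepsilon)p+\varepsilon^2$ tends to $\rho(p)$ as $\varepsilon\to0$.

**Our result and comparison.** Let $w$ be an integer with $1\le w\le k$, and suppose that the costs are integers of size at most $W:=n^w$. If $G$ excludes a fixed minor, we solve StackSPT in
$$k^{O(k)}\,n^{O(\sqrt{kw})}$$
time, for arbitrary demands (Theorem 8). Under the Exponential Time Hypothesis (ETH), the exponent has to be $\Omega(\sqrt{kw})$ throughout this range, already for planar graphs with unit demands (Theorem 11). For $w=k$ the hard instances have treewidth two.

The fastest published exact algorithm that we know of, also for planar graphs, takes $O(m+n^k\log^{k-1}n)$ time for constant $k\ge2$ [4]. We obtain exponent $O(\sqrt k)$ for polynomially bounded costs, and exponent $o(k)$ whenever the costs have $o(k\log n)$ bits. For longer costs, the lower bound shows that the exponent in [4] has the right order even at treewidth two.

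Cardinal et al. [5] studied planar and bounded-treewidth graphs for the Stackelberg *minimum spanning tree* game. Böhnlein et al. [3] gave fixed-parameter algorithms for games in which one follower pays once for each item bought. By Theorem 11, under ETH no such algorithm exists when an edge is paid once per path.

The closest earlier technique is due to Marx and Pilipczuk [11]. They solve planar facility location problems in $n^{O(\sqrt k)}$ time by guessing a separator of the Voronoi diagram of a solution, and we follow that scheme. In our setting the sites are known, but each has an unknown additive weight with about $n^{w+1}$ possible values. Guessing $\sqrt k$ weights leads to the exponent $w\sqrt k$, which gains nothing once $w\ge\sqrt k$. The bound $\sqrt{kw}$ rests on three ideas.

- In a suitable optimal solution, the Voronoi cells are connected through pairs of adjacent cells whose weight difference has only $n^{O(1)}$ possible values.
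- A connected group of $w$ cells can then be guessed at about the cost of a single weight. We find a separator that meets only $O(\sqrt{k/w})$ groups.
- For the lower bound, a row of a planar grid carries a number with $w$ digits, and a column carries one digit across it. An algebraic identity makes the leader exactly indifferent between the digits, although all demands are one.

**Notation.** The priceable edges are $e_i=s_i\to t_i$, for $i=1,\dots,k$. As in [4], $d_\infty(u,v)$ is the distance from $u$ to $v$ in $G-E_P$. Minors, adjacency and connectivity refer to the underlying undirected graph. We write $N(C)$ for the set of vertices outside $C$ that have a neighbor in $C$. A *root path* of a rooted forest joins a vertex to the root of its tree. The excluded minor is $K_h$ with $h\ge5$, and hidden constants may depend on $h$. Arithmetic operations on demands take unit time.

## 2 Separators made of root paths

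We need balanced separators that consist of few root paths of a given forest. We begin with surfaces, where we apply the tree-cotree argument of [6, Theorem 12] to a forest.

**Lemma 1.** *Let $J$ be a graph of Euler genus at most $g$, and let $F$ be a rooted spanning forest of $J$ with $t$ trees. Then $J$ has a tree decomposition in which each bag is covered by $O_g(\sqrt t)$ root paths of $F$.*

*Proof.* We may treat the components separately, so assume that $J$ is connected. We may also assume that $J$ triangulates a surface of Euler genus $g'\le g$. Any vertices added for this purpose are hung below existing vertices of $F$ and are deleted from the bags at the end.

Let $Y$ be the dual graph without the edges dual to $F$. For a vertex $u$, let $Y_u$ be the set of faces incident with a descendant of $u$, including $u$ itself. A closed walk around the subtree of descendants visits exactly these faces. It crosses no edge of $F$, except for one crossing of the edge from $u$ to its parent. Hence $Y_u$ is connected in $Y$; see also [6, Lemma 11]. Since $J$ is connected, $Y$ is connected too.

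The graph $Y$ has maximum degree three, and Euler's formula gives $|E(Y)|-|V(Y)|=t-2+g'$. Repeatedly deleting vertices of degree one and suppressing vertices of degree two leaves $O(t+g)$ vertices. A graph with $N$ vertices and Euler genus at most $g$ has treewidth at most $2\sqrt{(2g+3)N}$ [6, Theorem 14]. Thus $Y$ has a tree decomposition of width $O_g(\sqrt t)$.

In each bag, replace each face by the root paths of its three corners. A vertex $u$ now occurs exactly in the bags that met $Y_u$, and these form a subtree. Each edge of $J$ lies on a face, so its ends share a bag. ∎

The *torso* of a bag in a tree decomposition is the graph induced by the bag, with its intersection with each neighboring bag made into a clique. We use the structure theorem in the following form; see [6, Section 5].

**Theorem 2 ([13]).** *There is a constant $a=a(h)$ such that every $K_h$-minor-free graph has a tree decomposition in which neighboring bags share at most $a$ vertices and every torso has the following form. After deleting a set $A$ of at most $a$ vertices, it is the union of a graph $G_0$, embedded in a surface of Euler genus at most $a$, and at most $a$ pairwise disjoint graphs called vortices.*

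*Each vortex has its own disk in the surface, and the interior of this disk avoids $G_0$ and the other disks. The vertices $v_1,\dots,v_l$ that the vortex shares with $G_0$ lie in this order on the boundary of the disk. The vortex has a path decomposition $B_1,\dots,B_l$ with $v_j\in B_j$ and $|B_j|\le a$.*

We call the $v_j$ *boundary vertices*. In the next lemma, deleting $A$ before choosing the paths follows Abraham and Gavoille [1], and the treatment of vortices follows Grohe [7].

**Lemma 3.** *Let $G$ be $K_h$-minor-free and let $X\subseteq V(G)$. There is a set $A$ of at most $a$ vertices with the following property. For every component $K$ of $G-A$ and every rooted spanning forest $F$ of $K$ with $t$ trees, one can delete $O(\sqrt t)$ root paths of $F$ from $K$ so that each remaining component has at most $|X|/2$ vertices of $X$.*

*Proof.* Every tree decomposition has a bag $B$ such that each component of $G-B$ has at most $|X|/2$ vertices of $X$. Take such a bag in Theorem 2, with torso $\tau$ and deleted set $A$. The neighborhood of any component of $G-B$ is a clique of $\tau$ with at most $a$ vertices. Let $K$ and $F$ be given. If $K$ avoids $B$, there is nothing to prove.

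Take the subgraph of $G_0$ induced by its vertices in $K$ and all boundary vertices. In each disk, draw the path $v_1\cdots v_l$ and a new *hub* adjacent to $v_1,\dots,v_l$. The resulting graph $J$ has Euler genus at most $a$.

We define a rooted spanning forest $F'$ of $J$. Each hub is a root, with its boundary vertices as children. Any other vertex $v$ lies in $K$. Its parent is its nearest proper $F$-ancestor $u$ in $B$, and it is a root if there is no such ancestor. The $F$-path from $u$ to $v$ is an edge or runs through a component of $G-B$, so $uv$ is an edge of $\tau-A$. Since $v$ is in no vortex, $uv$ is an edge of $J$.

A root of $F'$ other than a hub is either a root of $F$ or a neighbor of a component of $G-B$ that contains a root of $F$. Hence $F'$ has at most $a+at$ trees. A root path of $F'$ has at most one boundary vertex, and its vertices in $K$ lie on one root path of $F$.

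Apply Lemma 1 to $J$ and $F'$. Add $B_j$ to each bag containing $v_j$, and then keep only the vertices of $K$. The result is a tree decomposition of $\tau[B\cap K]$, because the indices $j$ for which $B_j$ contains a given vertex correspond to a path in $J$. Each bag received $O(\sqrt t)$ additional vertices, so it is covered by $O(\sqrt t)$ root paths of $F$.

Assign each component of $K-B$, with its vertices of $X$, to a node whose bag contains its neighborhood in $K$. Such a node exists because that neighborhood is a clique. Assign each vertex of $X\cap B\cap K$ to a node whose bag contains it. Choose a node such that each branch of the tree at that node receives at most $|X|/2$ vertices of $X$.

Delete the bag of this node from $K$. Each remaining component is either a component of $K-B$, or has all its vertices of $X$ assigned to one branch. In both cases it has at most $|X|/2$ vertices of $X$. ∎

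## 3 Labels and cells

We first modify the graph. Replace each $e_i$ by a priceable edge $s_i\to b_i$, still called $e_i$, and an edge $b_i\to t_i$ of cost zero. Add a new root $b_0$ with an edge $b_0\to r$ of cost zero. The new vertices have demand zero. Revenues are unchanged and the graph remains $K_h$-minor-free. We keep the name $G$, while $n$ still denotes the original number of vertices.

The vertices of $S=\{b_0,\dots,b_k\}$ are the *sites*. No fixed-cost edge enters a site. Put $c(e)=0$ for $e\in E_P$. An edge $u\to v$ is *tight* for a function $d:V\to\mathbb R$ if $d(v)-d(u)=c(u\to v)$.

**Lemma 4.** *There is an optimal price function whose distances $d(v)$ from $b_0$ are integers in $[0,nW]$, and for which the tight edges form a connected spanning subgraph.*

*Proof.* For a spanning tree $T$ directed away from $b_0$, consider the following constraints on $d\in\mathbb R^V$:

- $d(b_0)=0$;
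- $d(v)-d(u)\le c(u\to v)$ for each fixed-cost edge, with equality for those in $T$;
- $d(b_i)-d(s_i)\ge0$ for $i=1,\dots,k$.

We maximize $\sum_v\phi(v)\bigl(d(v)-c(T[b_0,v])\bigr)$, where $T[b_0,v]$ is the tree path to $v$.

A feasible $d$ gives prices $p(e_i)=d(b_i)-d(s_i)$ for which $d$ is the distance function and $T$ is a shortest path tree. Its objective value is therefore at most $\rho(p)$. Conversely, any $p$, together with a tree attaining all payments, gives a feasible point of value $\rho(p)$.

The feasible region lies in the nonnegative orthant. The objective is bounded because $d(v)\le d_\infty(b_0,v)$. Thus the optimal revenue is attained at a vertex $d$ of one of these finitely many polyhedra.

If some component of the tight edges avoided $b_0$, we could shift $d$ slightly on that component in both directions. This is impossible at a vertex, so the tight edges connect $V$. Consequently each $d(v)$ is a signed sum of costs along a simple path, and so is an integer of size at most $nW$. ∎

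A *pattern* consists of a numbering of $e_1,\dots,e_k$ and, for each $i\ge1$, an index $\pi(i)\in\{0,\dots,i-1\}$ with $d_\infty(b_{\pi(i)},s_i)<\infty$. This is an ordered version of the reduced trees of [4]. There are at most $(k!)^2$ patterns. For a given pattern, define
$$o_0=0,\qquad o_i=o_{\pi(i)}+d_\infty(b_{\pi(i)},s_i).$$

A *labeling* gives each site $b_i$ a label $q_i=q(b_i)\in\{0,\dots,nW\}$, with $q_0=0$. We think of $q_i$ as the distance to $b_i$, of which $o_i$ is fixed cost and $q_i-o_i$ is revenue. The *key* of $b_i$ at a vertex $v$ is
$$\bigl(q_i+d_\infty(b_i,v),\ \ o_i-q_i,\ \ i\bigr),$$
or $\infty$ if $d_\infty(b_i,v)=\infty$. Keys are compared lexicographically. For $Z\subseteq S$, let $\kappa_Z(v)$ be the smallest key at $v$ of a site in $Z$.

The key $\kappa_S(v)$ is finite, and the site attaining it *owns* $v$. The vertices owned by a site form its *cell*. Each site owns itself. The triangle inequality gives the following property.

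> $(*)$ Let $u$ lie on a shortest path of $G-E_P$ from a site $x$ to $v$. A site whose key is smaller than that of $x$ at $u$ also has a smaller key than $x$ at $v$.

In particular, the cell of $x$ contains all shortest paths of $G-E_P$ from $x$ to vertices of the cell. Cells are therefore connected.

Let $\kappa$ assign keys to vertices. We say that $\kappa$ *respects* $e_i$ if $\kappa(s_i)$ and $\kappa(b_i)$ are finite, the third component of $\kappa(s_i)$ is $\pi(i)$, and the first component of $\kappa(b_i)$ is at least that of $\kappa(s_i)$. The *value* of $\kappa$ on $C\subseteq V$ is $-\sum_{v\in C}\phi(v)\kappa(v)_2$, where $\kappa(v)_2$ is the second component. A labeling is *consistent* if $\kappa_S$ respects all priceable edges. Its value is the value of $\kappa_S$ on $V$.

**Lemma 5.** *For a consistent labeling, the prices $p(e_i)=q_i-q_{\pi(i)}-d_\infty(b_{\pi(i)},s_i)$ are nonnegative, and $\rho(p)$ is at least the value of the labeling.*

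*Proof.* Let $d(v)$ be the first component of $\kappa_S(v)$. Consistency gives $p(e_i)=d(b_i)-d(s_i)\ge0$. We have $d(b_0)=0$, and along any edge $d$ increases by at most the length of the edge. So every walk from $b_0$ to $v$ has length at least $d(v)$.

By induction on $i$, there is a walk from $b_0$ to $b_i$ of length $q_i$ and total price $q_i-o_i$. If $b_i$ owns $v$, it extends to a walk to $v$ of length $d(v)$ and the same price. This walk is shortest, so any cycle on it has length and price zero. Hence $v$ pays at least $q_i-o_i$. ∎

Let $\Delta$ be the set of numbers
$$\pm\bigl(d_\infty(x,u)+c(u\to v)-d_\infty(y,v)\bigr),$$
taken over all sites $x,y$ and all edges $u\to v$ for which both distances are finite. Note that $|\Delta|=n^{O(1)}$, whatever $W$ is. For a labeling $q$, two sites $x,y$ are *linked* if their cells are adjacent and $q(x)-q(y)\in\Delta$.

**Lemma 6.** *For some pattern there is a consistent labeling $q^*$ whose value is the optimal revenue and whose graph $\Gamma$ of linked sites is connected.*

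*Proof.* Take $p$ and $d$ from Lemma 4. Let $\operatorname{pay}(v)$ be the payment of $v$, and let $T$ be a shortest path tree attaining all payments. Number the sites so that ancestors in $T$ come first, and set $q^*_i=d(b_i)$.

For the moment, use $-\operatorname{pay}(b_i)$ as the second component of the keys of $b_i$. The first two components of any finite key at $v$ are then the length and the negated price of a walk from $b_0$ to $v$. Their minimum is $(d(v),-\operatorname{pay}(v))$, and the last site on $T[b_0,v]$ attains it.

Let $b_{\pi(i)}$ be the owner of $s_i$ under these keys. The last site on $T[b_0,s_i]$ has index less than $i$, and ties favor smaller indices, so $\pi(i)<i$. Moreover,
$$q^*_i=q^*_{\pi(i)}+d_\infty(b_{\pi(i)},s_i)+p(e_i),\qquad \operatorname{pay}(b_i)=\operatorname{pay}(b_{\pi(i)})+p(e_i).$$
Induction gives $\operatorname{pay}(b_i)=q^*_i-o_i$, so these keys are the keys of the pattern. It follows that $q^*$ is consistent and has value $\rho(p)$.

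Let $u\to v$ be a tight edge whose ends have distinct owners $x$ and $y$. Then
$$q^*(y)+d_\infty(y,v)=q^*(x)+d_\infty(x,u)+c(u\to v),$$
so $x$ and $y$ are linked. Since the tight edges connect $V$ and no cell is empty, $\Gamma$ is connected. ∎

## 4 Algorithm for computing optimal prices

Fix a pattern. A *subproblem* $(C,Z)$ consists of a connected set $C\subseteq V$ and a set $Z\ni b_0$ of labeled sites. Its *free* sites are $X=(S\cap C)\setminus Z$. A labeling of $X$ is *feasible* if

1. $\kappa_{Z\cup X}=\kappa_Z$ outside $C$, and
2. $\kappa_{Z\cup X}$ is finite on $C$ and respects each priceable edge with an end in $C$.

Its value is the value of $\kappa_{Z\cup X}$ on $C$. For the subproblem $(V,\{b_0\})$, feasible means consistent.

In the analysis we use the pattern and the labeling $q^*$ of Lemma 6. Owners and cells always refer to $q^*$. A subproblem is *faithful* if its labels agree with $q^*$ and all owners of vertices in $N(C)$ belong to $Z$.

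Consider a faithful subproblem. Since cells are connected, the cells of free sites lie in $C$, and every vertex of $C$ has its owner in $Z\cup X$. The labeling $q^*|_X$ therefore satisfies condition 2. It satisfies condition 1 by $(*)$, since a path leaving $C$ meets $N(C)$. Hence $q^*|_X$ is feasible.

The algorithm labels sites in two ways. A *guess* picks a site and any label, which can be done in $n^{O(w)}$ ways. A *step* picks a site $x$, an already labeled site $y$ and a number $\delta\in\Delta$, and sets $q(x)=q(y)+\delta$ if this is in range. A step can be done in $n^{O(1)}$ ways.

We also need a family of paths that does not depend on the labels. For $A\subseteq C$, let $G_A$ be the directed graph on $C\setminus A$ that has the fixed-cost edges of $G[C\setminus A]$ and, for each adjacent pair of $G[C\setminus A]$, two opposite *heavy* edges of cost $2nW+1$. For each $x\in X\setminus A$, fix a shortest path tree $T_{A,x}$ from $x$ in $G_A$. The root paths of these trees are the *$A$-paths*. There are $n^{O(1)}$ of them.

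A *split* is a set $\Sigma\subseteq C$ together with a labeled set $Y$, where $X\cap\Sigma\subseteq Y\subseteq X$, such that each component of $G[C\setminus\Sigma]$ has at most $|X|/2$ sites of $X\setminus Y$.

**Lemma 7.** *A faithful subproblem with $|X|>w$ has a split $(\Sigma,Y)$ with the following properties.*

- *(a) The labels of $Y$ agree with $q^*$, and every vertex of $\Sigma$ has its owner in $Z\cup Y$.*
- *(b) $\Sigma$ is the union of a set $A$ of at most $a$ vertices and $O(\sqrt{w|X|})$ $A$-paths.*
- *(c) Starting from $Z$, the set $Y$ can be labeled with $O(\sqrt{|X|/w})$ guesses and $O(\sqrt{w|X|})$ steps.*

*Proof.* Apply Lemma 3 to $G[C]$ and $X$ to obtain $A$. Let $Y_A$ be the set of free sites that own a vertex of $A$. Then $|Y_A|\le a$ and $X\cap A\subseteq Y_A$. If $(A,Y_A)$ is a split, we are done.

Otherwise, some component $K$ of $G[C\setminus A]$ has more than $|X|/2$ sites of $X\setminus Y_A$, and only $K$ remains to be divided. Put $X'=(X\cap K)\setminus Y_A$. The cell of a site in $X\setminus Y_A$ is a connected subset of $C\setminus A$. Hence the cells of $X'$ lie in $K$, and
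$$\text{every vertex of } K\cup A\cup N(C)\text{ has its owner in } X'\cup Z\cup Y_A. \tag{1}$$

*Regions.* Define modified keys for the sites of $X'$ by using distances in $G_A$ in place of $d_\infty$. They are finite on $K$. The *region* of $x\in X'$ is the set of vertices of $K$ where $x$ has the smallest modified key. The regions partition $K$.

The region of $x$ contains its cell. Indeed, let $v$ be in the cell. A shortest path from $x$ to $v$ stays in the cell, so the modified key of $x$ at $v$ is at most its original key, whose first component is at most $2nW$. For any other site, the modified key either is at least the original key or uses a heavy edge. In both cases it exceeds that of $x$.

Together with (1), this shows that
$$\text{every vertex in the region of } x\text{ has its owner in }\{x\}\cup Z\cup Y_A. \tag{2}$$
Property $(*)$ also holds for modified keys and paths of $G_A$. The region of $x$ is thus the vertex set of a subtree of $T_{A,x}$ that contains $x$.

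*Groups.* The graph on $X'$ that joins sites with adjacent regions is connected, and it contains $\Gamma[X']$. Take a spanning tree of each component of $\Gamma[X']$, and extend this forest $\Phi$ to a rooted spanning tree $\Psi$ of that graph.

Process $\Psi$ from the leaves upward. Whenever the remaining subtree of a node has more than $w$ nodes, mark the node and discard that subtree. Then mark the root, and close the marked set under lowest common ancestors, which at most doubles its size. We obtain $t=O(|X|/w)$ marked sites.

The components of $\Psi$ minus the marked sites are the *groups*. Each group has at most $w$ sites. It has one marked neighbor above it and, by the closure, at most one below it.

*The separator.* Build a spanning forest $F$ of $K$ as follows. Take the subtree spanning each region. For each unmarked site, add one edge of $G$ between its region and the region of its parent in $\Psi$. The forest $F$ has $t$ trees, which we root at the marked sites.

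A root path of $F$ visits only the region of its root and regions of one group. Its part in the region of a site $x$ is a path of $T_{A,x}$, which is covered by two $A$-paths inside that region. So the whole root path is covered by at most $2(w+1)$ such $A$-paths.

Lemma 3 provides $O(\sqrt t)$ root paths that divide $K$. Let $\Sigma$ consist of $A$ and the $A$-paths covering them. Let $Y$ consist of $Y_A$ and, for each of these root paths, its root, its group (if any), and the marked neighbors of that group. Give $Y$ the labels of $q^*$.

Property (b) holds because $w\sqrt t=O(\sqrt{w|X|})$, and (a) follows from (2) and the definition of $Y_A$. Since sites own themselves, (a) gives $X\cap\Sigma\subseteq Y$. Hence $(\Sigma,Y)$ is a split.

*The labels.* We use guesses for $Y_A$ and for the marked sites of $Y$. These are $O(\sqrt t)$ guesses. Each of the remaining $O(w\sqrt t)$ sites $x$ belongs to a group that is contained in $Y$.

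Since $\Gamma$ is connected and $b_0\notin X'$, the tree of $\Phi$ containing $x$ has a site $x'$ linked to a site $z\notin X'$. The cell of $z$ is adjacent to the cell of $x'$, which lies in $K$. By (1), $z\in Z\cup Y_A$.

Follow $\Phi$ from $x$ to $x'$, continue to $z$, and stop at the first site outside the group of $x$. That site is $z$ or a marked neighbor of the group, so it is already labeled. Consecutive sites on this path are linked, and we label them in reverse order with one step for each unlabeled site. This proves (c). ∎

**Theorem 8.** *Let $h$ be a constant and let $1\le w\le k$. On $K_h$-minor-free graphs with $n$ vertices, $k$ priceable edges and costs in $\{1,\dots,n^w\}$, StackSPT can be solved in $k^{O(k)}n^{O(\sqrt{kw})}$ time.*

*Proof.* For each pattern, we run the following procedure on $(V,\{b_0\})$. Given a subproblem, it generates labelings of $X$.

- If $|X|\le w$, it generates all labelings obtainable with $|X|$ steps.
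- Otherwise, it enumerates the splits that satisfy (b) and (c) of Lemma 7. For each one, it calls itself on $(C_j,Z\cup Y)$ for all components $C_j$ of $G[C\setminus\Sigma]$. If no call fails, it combines their answers with the labels of $Y$.

The procedure tests the generated labelings and returns a feasible one of largest value. It fails if none is feasible.

We claim that on a faithful subproblem the returned value is at least that of $q^*|_X$. We use induction on $|X|$. Suppose that $|X|\le w$. The graph $\Gamma$ is connected and free sites are linked only to sites of $Z\cup X$. So $q^*|_X$ is generated.

Suppose that $|X|>w$. Consider the split of Lemma 7, and put $Z'=Z\cup Y$. Since $N(C_j)\subseteq\Sigma\cup N(C)$, each $(C_j,Z')$ is faithful. By induction, its free sites $X_j$ receive a feasible labeling that is at least as valuable as $q^*|_{X_j}$.

By condition 1 for these labelings, the combined labeling satisfies
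$$\kappa_{Z\cup X}=\kappa_{Z'\cup X_j}\ \text{ on } C_j\cup N(C_j),\qquad \kappa_{Z\cup X}=\kappa_{Z'}\ \text{ outside }\textstyle\bigcup_jC_j.$$
Outside $C$ we have $\kappa_{Z'}=\kappa_Z$, because $q^*|_X$ is feasible. This gives condition 1.

On $\Sigma\cup N(C)$, the function $\kappa_{Z'}$ agrees with the function $\kappa_S$ of $q^*$. A priceable edge with an end in $C$ either has an end in some $C_j$ or has both ends in $\Sigma\cup N(C)$. It is respected in both cases, which gives condition 2. Adding the values on $\Sigma$ and on the sets $C_j$ proves the claim.

We take the best labeling over all patterns and convert it to prices. By Lemmas 5 and 6, these prices are optimal.

A call with $|X|>w$ enumerates
$$\bigl(n^{O(w)}\bigr)^{O(\sqrt{|X|/w})}\cdot n^{O(\sqrt{w|X|})}=n^{O(\sqrt{w|X|})}$$
splits. Each leads to $n^{O(1)}$ calls with at most $|X|/2$ free sites. A call with $|X|\le w$ takes $n^{O(w)}$ time. For each of the $k^{O(k)}$ patterns, the exponent of $n$ is therefore
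$$O\Bigl(w+\sum_{j\ge0}\sqrt{wk/2^j}\Bigr)=O(\sqrt{kw}).\qquad ∎$$

## 5 Lower bound for planar graphs

We return to the original formulation of the game, without the added sites. In 1-in-3-SAT, each clause has three literals, and we ask for an assignment that makes exactly one literal true in each clause. By the sparsification lemma [8] and the standard linear reduction from 3-SAT [14], ETH implies that there is an $\varepsilon>0$ such that instances with at most $N$ variables and at most $N$ clauses cannot be solved in $O(2^{\varepsilon N})$ time.

We encode such an instance as a sum problem, as Pătraşcu and Williams [12] do, and lay the sums out on a grid, in the spirit of Marx [10].

**The sums.** Fix $k\ge3$ and $1\le w\le k$, and put
$$u=\min\{w,\lfloor k/3\rfloor\},\qquad \mu=\bigl\lfloor\sqrt{k/(3u)}\bigr\rfloor,\qquad \nu=\mu u .$$
Then $3\mu\nu\le k$. Since $u\ge w/6$, we also have $\nu\ge\sqrt{kw}/9$. Let $L=2^{\lceil N/\nu\rceil}$ and $Q=L^{2u}$, and assume that $N$ is large enough that $L\ge8$.

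After adding dummy variables, divide the variables into $\nu$ blocks of size $\log_2L$. Index the assignments of each block by $I=\{L+1,\dots,2L\}$. Divide the clauses into $\mu$ blocks of size at most $u\log_2L$.

Let $a_{ij}(\ell)$ be the base-four number with one digit for each clause of block $i$. That digit counts the literals of the clause that are made true by assignment $\ell$ to variable block $j$. Let $\tau_i$ have the digit one for each clause of block $i$.

A sum with at most one term $a_{ij}(\ell_j)$ for each $j$ has no carries and is less than $Q$. The formula is satisfiable if and only if there are $\ell_1,\dots,\ell_\nu\in I$ and an integer $\Lambda$ with
$$\sum_j\ell_j=\Lambda,\qquad \sum_ja_{ij}(\ell_j)=\tau_i\quad(i=1,\dots,\mu). \tag{3}$$
There are at most $\nu L$ possible values of $\Lambda$, and we build one game for each.

**Pairs of prices with equal revenue.** Set
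$$R=4\nu L,\quad H=7RQL,\quad B=64L^2H,\quad M=160\nu L^2B,\quad P_j=40\nu L^2+5L(\nu-j).$$
Fix $i$ and $j$, and write $P=P_j$. Note that $2PB\le M\le4PB$. For $\ell\in I$, define the integers
$$f_{ij}(\ell)=3Q\ell+a_{ij}(\ell),\qquad g_\ell=\Bigl\lceil\frac{B-Rf_{ij}(\ell)}{\ell}\Bigr\rceil,$$
$$\alpha_\ell=M+(P-\ell)g_\ell,\qquad \beta_\ell=M-(P+\ell)g_\ell .$$
They satisfy
$$(P+\ell)\alpha_\ell+(P-\ell)\beta_\ell=2PM, \tag{4}$$
$$\alpha_\ell+\beta_\ell=2(M-B)+2Rf_{ij}(\ell)-\eta_\ell\quad\text{with }0\le\eta_\ell<4L. \tag{5}$$

Since $|\ell g_\ell-B|\le H$, the numbers $\alpha_\ell$ and $\beta_\ell$ are within $PH$ of $M-B+PB/\ell$ and $M-B-PB/\ell$, respectively. Consecutive values of $PB/\ell$ differ by at least $PB/(4L^2)=16PH$. Therefore
$$\alpha_\ell>\alpha_{\ell+1},\qquad \beta_{\ell+1}-\beta_\ell\ge14PH,\qquad 4PH<\beta_\ell<M<\alpha_\ell. \tag{6}$$
Let $\sigma=\max_\ell(\alpha_\ell+\beta_\ell)$. All these sums are within $2H$ of $2(M-B)$, so $\sigma\le\alpha_\ell+\beta_\ell+4H$ for every $\ell$.

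**Lemma 9.** *Suppose that $0\le p\le\alpha_{L+1}$, $0\le p'\le\beta_{2L}$ and $p+p'\le\sigma$. Let $\ell\in I$ be largest with $p\le\alpha_\ell$, and let $\ell'\in I$ be smallest with $p'\le\beta_{\ell'}$. Then*
$$(P+\ell)p+(P-\ell')p'\le2PM,$$
*with equality if and only if $(p,p')=(\alpha_\ell,\beta_\ell)$.*

*Proof.* The sequence $(P-l)\beta_l$, for $l\in I$, is strictly increasing. Indeed, by (6) its increments are
$$(P-l-1)(\beta_{l+1}-\beta_l)-\beta_l\ \ge\ 7P^2H-4PB\ =\ PH(7P-256L^2)\ >\ 0 .$$
If $\ell'\le\ell$, the bound and the condition for equality now follow from (4).

If $\ell'>\ell$, then
$$\begin{aligned}(P+\ell)p+(P-\ell')p'&=(P-\ell')(p+p')+(\ell+\ell')p\\ &\le(P+\ell)\alpha_\ell+(P-\ell')(\sigma-\alpha_\ell)\\ &\le(P+\ell)\alpha_\ell+(P-\ell-1)(\beta_\ell+4H).\end{aligned}$$
This is less than $2PM$, by (4) and $\beta_\ell>4PH$. ∎

**The network.** We use three pieces made of fixed-cost edges.

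- A *bypass* of cost $\theta$ for an edge $v\to v'$ is a new two-edge path from $v$ to $v'$, with costs $1$ and $\theta-1$.
- A *switch* $(v,v',\theta)$ is a new vertex with an edge of cost $\theta+1$ from $v$ and an edge of cost $1$ from $v'$.
- A *window* of width $\theta$ between $v$ and $v'$ consists of the switches $(v,v',\theta)$ and $(v',v,\theta)$.

For $i=1,\dots,\mu$, row $i$ is a path of priceable edges
$$r=x_{i0}\to y_{i1}\to x_{i1}\to\cdots\to y_{i\nu}\to x_{i\nu}.$$
For each $i$ and $j$, we add the following, using the numbers $\alpha_\ell,\beta_\ell,\sigma$ of that pair:

- for the *first edge* $x_{i,j-1}\to y_{ij}$, a bypass of cost $\alpha_{L+1}$ and the switches $(x_{i,j-1},y_{ij},\alpha_\ell)$ for $\ell\in I$;
- for the *second edge* $y_{ij}\to x_{ij}$, a bypass of cost $\beta_{2L}$ and the switches $(y_{ij},x_{ij},\beta_\ell)$ for $\ell\in I$;
- an edge $x_{i,j-1}\to x_{ij}$ of cost $\sigma$;
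- if $i<\mu$, a window of width $2RQ$ between $x_{ij}$ and $x_{i+1,j}$.

For each row we also add a priceable edge $r\to z_i$ with a bypass of cost
$$T_i=2\nu(M-B)+2R(3Q\Lambda+\tau_i),$$
and a window of width $R$ between $x_{i\nu}$ and $z_i$. There are $2\mu\nu+\mu\le k$ priceable edges.

For now we use positive integer demands. Let $\omega_{ij}\le3$ be the number of windows at $x_{ij}$. Set
$$\phi(y_{ij})=2L,\qquad \phi(x_{ij})=L-2-\omega_{ij}\ \ (1\le j<\nu),\qquad \phi(x_{i\nu})=P_\nu-2L-1-\omega_{i\nu}.$$
All other vertices have demand one.

**Lemma 10.** *The revenue in this network is at most $\rho^*=\sum_{i,j}2P_jM+\sum_i2T_i$. It can equal $\rho^*$ if and only if (3) has a solution for the given $\Lambda$.*

*Proof.* Let $p$ and $p'$ be the prices of the first and second edge of a pair $(i,j)$. Replace $p$ by $\min\{p,\alpha_{L+1}\}$, and then $p'$ by $\min\{p',\beta_{2L},\sigma-p\}$. Also cap the price of $r\to z_i$ at $T_i$. These changes preserve all distances from $r$ and affect only edges that were on no shortest path. So the revenue does not decrease, and we may assume that they have been made.

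Now each priceable edge lies on a shortest path. Each vertex $v$ of a row, and each $v=z_i$, pays its distance $d(v)$ from $r$. The middle vertex of a bypass for $v\to v'$ pays $d(v)$. A switch $(v,v',\theta)$ pays $d(v')$ if $d(v')-d(v)\le\theta$, and otherwise it pays the smaller amount $d(v)$. Thus a window of width $\theta$ pays at most $d(v)+d(v')$, with equality exactly when $|d(v)-d(v')|\le\theta$. In that case we call the window *satisfied*.

Bound the revenue by counting every window as satisfied, and expand all distances as sums of prices. The price of $r\to z_i$ has coefficient two. The price of a row edge has as coefficient a constant, plus the number of its own switches whose threshold is at least that price. Write $U_j$ and $U'_j$ for these constants on the first and second edge of $(i,j)$. Then
$$\begin{aligned}U'_\nu&=\phi(x_{i\nu})+\omega_{i\nu},\\ U_j&=\phi(y_{ij})+1+L+U'_j,\\ U'_j&=\phi(x_{ij})+\omega_{ij}+1+L+U_{j+1}\qquad(j<\nu).\end{aligned}$$
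Here $1+L$ accounts for the bypass and the switches of the next edge. Since $P_j=P_{j+1}+5L$, the solution is $U_j=P_j+L$ and $U'_j=P_j-2L-1$.

With $\ell$ and $\ell'$ as in Lemma 9, the switches contribute a further $\ell-L$ and $2L-\ell'+1$. The two coefficients are therefore $P_j+\ell$ and $P_j-\ell'$. By Lemma 9, the revenue is at most $\rho^*$. Equality holds exactly when each pair $(i,j)$ has prices $(\alpha_\ell,\beta_\ell)$ for some $\ell=\ell_{ij}$, each $r\to z_i$ has price $T_i$, and all windows are satisfied.

For prices of this form, (5) gives
$$d(x_{ij})=2j(M-B)+2R\Bigl(3Q\sum_{j'\le j}\ell_{ij'}+\sum_{j'\le j}a_{ij'}(\ell_{ij'})\Bigr)-\eta_{ij},\qquad 0\le\eta_{ij}<R.$$
The second sum lies in $[0,Q-1]$. Hence the window between $x_{ij}$ and $x_{i+1,j}$ is satisfied if and only if the two rows have the same first sum. All these windows are satisfied if and only if $\ell_{ij}$ does not depend on $i$.

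The window between $x_{i\nu}$ and $z_i$ is satisfied if and only if the expression in parentheses, for $j=\nu$, equals $3Q\Lambda+\tau_i$. Since $\tau_i<Q$, these conditions together are equivalent to (3). ∎

**Theorem 11.** *Assume ETH. There are constants $\gamma>0$ and $k_0$ such that the following holds for all fixed integers $k\ge k_0$ and $1\le w\le k$. No algorithm solves StackSPT in $O(n^{\gamma\sqrt{kw}})$ time on planar graphs with $n$ vertices, unit demands, $k$ priceable edges and costs in $\{1,\dots,n^w\}$. For $w=k$, this holds even on graphs of treewidth two.*

*Proof.* Arrange the vertices $x_{i1},\dots,x_{i\nu},z_i$ as the rows of a grid, and join $r$, placed in the outer face, to the first and last columns. Our network arises from a subgraph of this planar graph by replacing edges with two-terminal series-parallel graphs. Hence it is planar. If $w=k$, then $\mu=1$ and the subgraph is a cycle, so the network has treewidth two.

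To obtain unit demands, attach $\phi(v)-1$ leaves to each vertex $v$ by edges of cost one. Each leaf pays what $v$ pays. To obtain exactly $k$ priceable edges, add priceable edges from $r$ to new vertices, each with a bypass of cost two. Each of them raises the optimum by exactly two.

The network now has $O(kL^2)$ vertices, and its largest cost is $O(\nu M)=O(\nu^3L^{6+2u})$. Attach further leaves to $r$ until there are $n=c_0k^3L^8$ vertices, for a sufficiently large absolute constant $c_0$. Since $u\le w$, all costs are at most $n^w$. None of these additions affects planarity or the treewidth bound.

Let $\gamma=\varepsilon/144$, and choose $k_0\ge3$ with $\gamma\sqrt{k_0}\ge2$. Suppose that an algorithm as in the statement exists. There are at most $\nu L\le n$ networks, and each can be built in $O(n^2)$ time. By Lemma 10, solving all of them decides the formula. Since $\sqrt{kw}\le9\nu$ and $k$ is fixed, the total time is
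$$O\bigl(n^{2\gamma\sqrt{kw}}\bigr)=O\bigl(L^{144\gamma\nu}\bigr)=O\bigl(2^{\varepsilon N}\bigr),$$
which contradicts ETH. ∎
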